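# A NEARLY LINEAR TIME NEWTON-LIKE METHOD FOR THE TOEPLITZ INVERSE EIGENVALUE PROBLEM NEAR REGULAR SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-like methods for constructing a real symmetric Toeplitz matrix with $n$ given distinct eigenvalues use at least $n^2$ operations per iteration. We give a deterministic, locally convergent method whose total cost in exact arithmetic is $n\log^{O(1)}(n\kappa/(\gamma\varepsilon))$. Here $\varepsilon$ is the accuracy, $\gamma$ is the smallest gap of the normalized spectrum, and $\kappa$ bounds the inverse Jacobian. We assume that the solution is regular in Landau's sense, that its Jacobian is nonsingular, and that the initial error is at most $\gamma/(64\kappa)$. Almost every spectrum has such a solution. The method rests on a structure theorem: after trigonometric transforms, the eigenvector matrix and the Jacobian have off-diagonal blocks of polylogarithmic numerical rank. For large $n$ and spectra sampled at Chebyshev nodes from a smooth function with positive derivative, no initial guess is needed.

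*AMS subject classification:* 65F18, 65F15, 15B05, 65Y20.

*Key words:* Inverse eigenvalue problem, Newton-like method, Toeplitz matrix, hierarchical matrix.

## 1 Introduction

For $\mathbf c=(c_0,\dots,c_{n-1})^T\in\mathbb R^n$ with $n\ge4$, let
$$T(\mathbf c)=[c_{|j-k|}]_{j,k=1}^n,$$
and let $\lambda_1(\mathbf c)\ge\dots\ge\lambda_n(\mathbf c)$ be its eigenvalues. Given $\lambda_1^*>\dots>\lambda_n^*$, the Toeplitz inverse eigenvalue problem (IEP) asks for $\mathbf c^*$ with $\lambda_i(\mathbf c^*)=\lambda_i^*$ for all $i$. The data and the answer each consist of $n$ numbers. We ask whether about $n$ operations can suffice.

Chan, Chung and Xu [4] adapted a Newton-like method of Friedland, Nocedal and Overton [7] to large $n$ by stopping its inner iterations early. For Toeplitz matrices they reduced the cost of one inner iteration to $O(n^2\log n)$, compared with $O(n^3)$ for a step of Trench's method [14]. Their method keeps $n$ approximate eigenvectors of length $n$, as do later ones such as [1]. No choice of inner tolerances can then bring the cost below $n^2$.

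For the forward problem this barrier has been passed. Toeplitz matrices acquire off-diagonal blocks of low numerical rank under trigonometric transforms [5], and the eigensolvers in [11, 15] exploit such structure in nearly linear time. They return the eigenvector matrix as a product of structured factors. The Jacobian of the IEP, however, is an *entrywise square* of a transformed eigenvector matrix, and such a product gives no direct way to invert it.

We show that the Jacobian is itself rank-structured on a class large enough to realize every spectrum with distinct eigenvalues. A vector is *even* or *odd* if reversing its entries multiplies it by $1$ or $-1$. A real symmetric Toeplitz matrix is *regular* if each leading principal submatrix, including the matrix itself, has simple eigenvalues whose eigenvectors alternate in parity, the largest being even. Landau [10] proved that any $n$ distinct real numbers are the spectrum of a regular matrix. By Sard's theorem, for almost every spectrum the Jacobian is nonsingular at all solutions.

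Our main result, Theorem 4.8, makes the assumptions of [4] (distinct eigenvalues, a nonsingular Jacobian and a close initial guess) at a regular solution. It bounds the cost of the entire inner-outer iteration by $n$ times a fixed power of a logarithm. The gap and the norm of the inverse Jacobian enter the cost only through that logarithm, and the exponent of $n$ is optimal. The exponent of the logarithm is large, and we make no claim about practical running time or rounding errors.

Newton's method is reviewed in §2. The new method is described in §3 and analyzed in §4. In §5 we bound the gap and the inverse Jacobian for monotone symbols, and construct the initial guess for smooth spectra.

## 2 The Newton Method

We write $\|\cdot\|$ for the 2-norm and $\circ$ for the entrywise product. After scaling, we assume
$$|\lambda_i^*|\le\tfrac12,\qquad \lambda_i^*-\lambda_{i+1}^*\ge\gamma>0. \tag{2.1}$$
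If $T(\mathbf c)$ has simple eigenvalues and orthonormal eigenvectors $Q=[\mathbf q_1,\dots,\mathbf q_n]$, the Jacobian of $\mathbf c\mapsto\boldsymbol\lambda(\mathbf c)$ is given by
$$[J(\mathbf c)\mathbf x]_i=\mathbf q_i^TT(\mathbf x)\mathbf q_i .$$
We assume that $J(\mathbf c^*)$ is nonsingular and that a number $\kappa$ is known with
$$\|T(\mathbf x)\|\le\kappa\|J(\mathbf c^*)\mathbf x\|_\infty,\qquad \mathbf x\in\mathbb R^n. \tag{2.2}$$
Taking $T(\mathbf x)=I$ shows that $\kappa\ge1$. Since $J(\mathbf c)\mathbf c=\boldsymbol\lambda(\mathbf c)$, Newton's method has the following form [4, 7].

**Algorithm 1: The Newton Method**

For $k=0,1,\dots$:

1. Compute the eigenvectors of $T(\mathbf c^k)$.
2. Form $J(\mathbf c^k)$.
3. Solve $J(\mathbf c^k)\mathbf c^{k+1}=\boldsymbol\lambda^*$.

We need the standard local estimate with explicit constants.

**LEMMA 2.1.** *Let $e=\|T(\mathbf c-\mathbf c^*)\|\le\gamma/(64\kappa)$. Then for all $\mathbf x$,*
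$$\|(J(\mathbf c)-J(\mathbf c^*))\mathbf x\|_\infty\le\frac{\|T(\mathbf x)\|}{16\kappa},\qquad \|T(\mathbf x)\|\le\frac{16\kappa}{15}\|J(\mathbf c)\mathbf x\|_\infty. \tag{2.3}$$
*If $\|J(\mathbf c)\mathbf c^+-\boldsymbol\lambda^*\|_\infty\le\varepsilon/(4\kappa)$, then*
$$\|T(\mathbf c^+-\mathbf c^*)\|\le\max\{10\kappa e^2/\gamma,\ \varepsilon\}. \tag{2.4}$$

PROOF. Put $T^*=T(\mathbf c^*)$. We have $|\lambda_i(\mathbf c)-\lambda_i^*|\le e$ and $\|(T^*-\lambda_i(\mathbf c)I)\mathbf q_i\|\le e$. Hence the sine of the angle between $\mathbf q_i$ and the $i$th eigenvector of $T^*$ is at most $2e/\gamma$. The two rank-one projectors differ by at most $4e/\gamma$ in trace norm, which gives (2.3).

Expanding $\mathbf q_i$ in the eigenvectors of $T^*$ gives
$$|[J(\mathbf c)\mathbf c^*-\boldsymbol\lambda^*]_i|=|\mathbf q_i^T(T^*-\lambda_i^*I)\mathbf q_i|\le\frac{\|(T^*-\lambda_i^*I)\mathbf q_i\|^2}{\gamma}\le\frac{4e^2}{\gamma}.$$
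By (2.3), $\|T(\mathbf c^+-\mathbf c^*)\|\le5\kappa e^2/\gamma+\varepsilon/2$, and (2.4) follows. □

## 3 The Compressed Newton-Like Method

We count exact arithmetic operations, square roots and comparisons. Roots of unity are regarded as given, so trigonometric transforms cost $O(n\log n)$. Until §5, all implied constants are absolute.

Let $X$ be the tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. Put $\theta_l=l\pi/(n+1)$, $\xi_l=\cos\theta_l$ and
$$F=\sqrt{\tfrac2{n+1}}\,\big[e^{\mathrm ij\theta_l}\big]_{l,j=1}^n,\qquad S=\operatorname{Im}F,\qquad \Xi=\operatorname{diag}(\xi_1,\dots,\xi_n).$$
The sine matrix $S$ is symmetric and orthogonal, and $SXS=\Xi$. For $T=T(\mathbf c)$ define
$$B=STS,\qquad U=SQ,\qquad H=FS.$$
The matrix $TX-XT$ vanishes outside its first and last rows and columns, and $FX-\Xi F$ vanishes outside its first and last columns. Therefore
$$\operatorname{rank}(B\Xi-\Xi B)\le4,\qquad\operatorname{rank}(H\Xi-\Xi H)\le2. \tag{3.1}$$

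Row $i$ of $J(\mathbf c)$ lists the cosine coefficients of $|\sum_j[\mathbf q_i]_je^{\mathrm ij\theta}|^2$. With $\Gamma=\frac2{n+1}[\cos k\theta_l]_{0\le k<n,\,1\le l\le n}$, this says
$$\hat J\equiv J(\mathbf c)\Gamma=\big(HU\circ\overline{HU}\big)^T. \tag{3.2}$$
We have $\|\Gamma^{-1}\|\le n^{O(1)}$. Indeed, if $p$ is a cosine polynomial of degree less than $n$, then $S$ recovers the sine coefficients of $p(\theta)\sin\theta$ from its values at the $\theta_l$. The coefficients of $p$ are, up to a factor 2, sums of these.

We store matrices in a version of Hackbusch's hierarchical format [9]. Bisect $\{1,\dots,n\}$ recursively into intervals, down to single indices. This gives $O(\log n)$ levels. An *$\mathcal H$-matrix of rank $r$* is a sum of block diagonal matrices, one for each level, whose blocks are stored as products of two factors with at most $r$ columns.

Multiplying such a matrix by a vector costs $O(nr\log n)$. The following operations are exact, cost $n(r\log n)^{O(1)}$, and return an $\mathcal H$-matrix of rank $(r\log n)^{O(1)}$.

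- *Sums, transposes and conjugates.* These are immediate.
- *Products.* The product of two level terms is block diagonal on the coarser level, with ranks at most $r$.
- *Entrywise products.* The entrywise product of two level terms is block diagonal on the finer level, with ranks at most $r^2$.
- *Inverses, when the Hermitian part is positive definite.* Invert the two diagonal half-blocks recursively, and account for the two off-diagonal blocks by the Woodbury formula.

The *cut blocks* of a matrix $A$ are $A(1{:}k,\,k{+}1{:}n)$ and $A(k{+}1{:}n,\,1{:}k)$ for $1\le k<n$. To *truncate* an $\mathcal H$-matrix with parameters $(r,\eta)$, keep its diagonal and replace each block coupling the two halves of an interval by a rank-$r$ approximation whose error is within $\eta$ of the optimum. QR factorizations of the factors, followed by Jacobi's method on the Gram matrix of the small core, achieve this. The cost has the form above, with an extra factor $\log(2+\|A\|/\eta)$.

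The result has rank at most $2r$. Each replaced block is a submatrix of a cut block. So if all cut blocks are within $\eta'$ of rank $r$, the truncation error is
$$O\big((\eta+\eta')\log n\big). \tag{3.3}$$

Given $0<\varepsilon\le\gamma/(64\kappa)$, set
$$L=\log_2\frac{n\kappa}{\gamma\varepsilon},\qquad \nu=\lceil C_1L\rceil,\qquad \eta=2^{-C_2L^3},\qquad r=\lceil C_3L^{12}\rceil,$$
where the absolute constants $C_1,C_2,C_3$ are chosen in Lemma 4.7. Let $K$ be the integer with $16/\gamma\le2^K<32/\gamma$. Put $w(\lambda)=(1+\mathrm i\lambda)/(1-\mathrm i\lambda)$ and $D=\operatorname{diag}(w(\lambda_j^*))$.

**Algorithm 2: The Compressed Newton-Like Method**

For $k=0,1,\dots$, with $T=T(\mathbf c^k)$:

1. Approximate $B$ and $H$ within $\eta$ by $\mathcal H$-matrices.
2. Compute $W_0=2(I-\mathrm iB)^{-1}-I$ and $W_m=W_{m-1}^2$ for $1\le m<K$, truncating each result.
3. Put $\mathbf g=\mathbf e_1+\mathrm i(TX-XT)\mathbf e_1$ and $P=S\mathbf g\,(1,\dots,1)$. Perform the following sweep $\nu$ times, truncating after each update:
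$$P\leftarrow\tfrac12\big(P+W_mPD^{-2^m}\big),\qquad m=0,\dots,K-1. \tag{3.4}$$
4. Normalize the columns of $P$ using the diagonal of $\overline P^{\,T}P$, and form $\tilde J=(HP\circ\overline{HP})^T$.
5. Set $\mathbf c^{k+1}=\Gamma(\tilde J^T\tilde J)^{-1}\tilde J^T\boldsymbol\lambda^*$.

Step 3 replaces the $n$ inverse power equations of [4]. As there, the shifts are the given eigenvalues and a rough solve suffices. All shifts are treated together by a doubling scheme modelled on Smith's iteration [12].

## 4 Convergence and Cost Analysis

The task is to show that truncation discards almost nothing. We first derive a positivity property from regularity.

Write $t_j=c_{|j|}$. For $\mathbf u=(u_0,\dots,u_{n-2})^T\in\mathbb R^{n-1}$, put $u(z)=\sum u_jz^j$, $\mathbf u'=(\mathbf u^T,0)^T$ and $\mathbf u''=(0,\mathbf u^T)^T$. Let $T_-$ and $X_-$ be the leading submatrices of order $n-1$. Let $N$ be the symmetric Toeplitz matrix of that order with entries $(t_{j-k+1}+t_{j-k-1})/2$, so that $\mathbf u^TN\mathbf u=(\mathbf u'')^TT\mathbf u'$. Define
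$$C_T(\mathbf u)=(\mathbf u^TN\mathbf u)(\mathbf u^T\mathbf u)-(\mathbf u^TT_-\mathbf u)(\mathbf u^TX_-\mathbf u). \tag{4.1}$$
If $T$ has symbol $f$ and $\|\mathbf u\|=1$, this is the covariance of $\cos\theta$ and $f(\theta)$ under the density $|u(e^{\mathrm i\theta})|^2/(2\pi)$. It is linear in $T$ and vanishes for $T=I$.

Let $\mathcal M$ be the set of real symmetric Toeplitz matrices with $C_T(\mathbf u)>0$ for all $\mathbf u\ne\mathbf0$. It is an open cone. It contains $X$, whose symbol is $\cos\theta$.

**LEMMA 4.1.** *Every matrix on the boundary of $\mathcal M$ has a multiple eigenvalue.*

PROOF. Let $C_T\ge0$ and $C_T(\mathbf u)=0$ with $\|\mathbf u\|=1$. Subtracting a multiple of $I$, we may assume $\mathbf u^TT_-\mathbf u=0$. Then $\mathbf u^TN\mathbf u=0$ too. Write $a=\mathbf u^TX_-\mathbf u=\cos\omega$ with $0<\omega<\pi$, and put $M=N-aT_-$ and $Y=X_--aI$. Then
$$C_T(\mathbf v)=(\mathbf v^TM\mathbf v)(\mathbf v^T\mathbf v)-(\mathbf v^TT_-\mathbf v)(\mathbf v^TY\mathbf v),$$
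and the forms $M$, $T_-$, $Y$ all vanish at $\mathbf u$.

Each of the four forms depends linearly on $|v(e^{\mathrm i\theta})|^2$. By the Fejér–Riesz theorem, $|u|^2+h|v|^2$ is, for $h>0$, the squared modulus of a real polynomial of degree at most $n-2$. Evaluating $C_T$ there gives $h\,\mathbf v^TM\mathbf v+O(h^2)\ge0$. Thus $M$ is positive semidefinite, and $M\mathbf u=\mathbf0$. The $h^2$ term of $C_T(\mathbf u+h\mathbf v)$ now gives
$$\mathbf v^TM\mathbf v\ge4(\mathbf v^TT_-\mathbf u)(\mathbf v^TY\mathbf u)\qquad\text{for all }\mathbf v. \tag{4.2}$$

Put $\rho_j=\sum_kt_{j-k}u_k$ for $-1\le j\le n-1$. These numbers are the entries of $T\mathbf u'$ and $T\mathbf u''$. The equation $M\mathbf u=\mathbf0$ reads $\rho_{j+1}+\rho_{j-1}=2a\rho_j$, so $\rho_j=\operatorname{Re}(Ae^{\mathrm ij\omega})$ for some $A\in\mathbb C$. Moreover
$$\sum_ju_j\rho_j=\mathbf u^TT_-\mathbf u=0,\qquad\sum_ju_j\rho_{j+1}=\mathbf u^TN\mathbf u=0.$$
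Hence $A\,u(e^{\mathrm i\omega})=0$.

Suppose $u(e^{\mathrm i\omega})=0$. Then $u(z)=(\frac12(z+z^{-1})-a)v(z)$, where $\mathbf v\in\mathbb R^{n-1}$ has zero first and last entries. Thus $Y\mathbf v=\mathbf u$ and $M\mathbf v=T_-\mathbf u$. Inequality (4.2) becomes $\mathbf v^TM\mathbf v\ge4\mathbf v^TM\mathbf v$. It follows that $M\mathbf v=\mathbf0$, so $\rho_0=\rho_1=0$.

In either case $A=0$. The independent vectors $\mathbf u'$ and $\mathbf u''$ therefore lie in the kernel of $T$. □

The next proof uses the description of multiple eigenvalues by shifted vectors, which goes back to Delsarte and Genin [6].

**LEMMA 4.2.** *Every regular matrix belongs to $\mathcal M$.*

PROOF. Let $T$ be regular. Since $T+sX\in\mathcal M$ for large $s$, Lemma 4.1 shows that it is enough to prove that $T+sX$ is regular for all $s\ge0$.

Regularity is an open condition. Suppose it first fails at $s_0>0$. By continuity, some leading submatrix of $T+s_0X$ has a multiple eigenvalue. Take the least such order $k$. The submatrix of order $k-1$ is still regular. By interlacing, the eigenvalue is exactly double, occupies positions $i$ and $i+1$, and is the $i$th eigenvalue at order $k-1$.

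Its eigenspace contains a unit vector $\mathbf u'$ with last entry zero. Then $\mathbf u$ is an eigenvector at order $k-1$ and has parity $(-1)^{i-1}$. By reversal, $\mathbf u''$ lies in the eigenspace too. The vectors $\mathbf u'\pm\mathbf u''$ have parities $\pm(-1)^{i-1}$.

Since $X$ commutes with reversal, the derivatives in $s$ of the two eigenvalue branches are the Rayleigh quotients of $X$ at these vectors. Let $a$ and $b$ be the means of $\cos\theta$ and $\cos^2\theta$ under $|u|^2/(2\pi)$. The quotients are $(a\pm b)/(1\pm a)$, and
$$\frac{a+b}{1+a}-\frac{a-b}{1-a}=\frac{2(b-a^2)}{1-a^2}>0.$$
So for $s$ slightly below $s_0$, the $i$th eigenvector at order $k$ has parity $(-1)^i$. This contradicts regularity. □

**LEMMA 4.3.** *Let $T\in\mathcal M$, $\|T\|\le1$ and $|\xi|\le\xi_2$. There is a real $\mu=O(n^2)$ such that*
$$(X-\xi I)(T-\mu I)+(T-\mu I)(X-\xi I) \tag{4.3}$$
*has at most two negative eigenvalues.*

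PROOF. Finsler's lemma [8] states that if a real quadratic form is positive at every nonzero null vector of a second form, then adding a suitable multiple of the second makes it positive definite. By (4.1) it applies to $N-\xi T_-$ and $X_--\xi I$. Hence
$$N-\xi T_--\mu(X_--\xi I)$$
is positive definite for some $\mu$. Testing it on the extreme eigenvectors of $X_-$ gives $|\mu|\le2/(\cos(\pi/n)-|\xi|)=O(n^2)$. When $u_0=0$, its value at $\mathbf u$ is half the value of (4.3) at $\mathbf u'$. So (4.3) is positive on a subspace of codimension two. □

We also use a classical low-rank expansion of Cauchy kernels. Sharper bounds of this type are in [2].

**LEMMA 4.4.** *Let $0<\delta\le x_i\le\Delta$ and $y_j\ge0$, and let $s,p$ be positive integers. The matrix $[(x_i+y_j)^{-s}]$ is entrywise within $(2/\delta)^s2^{1-p}$ of an explicitly factored matrix of rank at most $p(1+\log_2(\Delta/\delta))$.*

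PROOF. Group the $x_i$ into intervals $[a,2a)$ with $a=\delta,2\delta,4\delta,\dots$. On the complex disc $|x-3a/2|\le a$ we have $|x+y_j|^{-s}\le(2/\delta)^s$. Keep $p$ terms of the Taylor series about $3a/2$ and apply Cauchy's estimate with $|x_i-3a/2|\le a/2$. □

These lemmas give the structure theorem.

**THEOREM 4.5.** *Let $T$ be regular, or more generally let $T\in\mathcal M$. Suppose that $\|T\|\le1$ and that its eigenvalue gaps are at least $\delta$. For $0<\eta\le1/2$, put $\ell=\log(n/(\delta\eta))$. Then every cut block of $U$ is within $\eta$ of rank $O(\ell^4)$, and every cut block of $\hat J$ is within $\eta$ of rank $O(\ell^8)$.*

PROOF. Call a matrix *$p$-thin* if, for every $\eta$, it is within $\eta$ of rank $O(\ell^p)$. All matrices below have norm $(n/\delta)^{O(1)}$, and dividing $\eta$ by such a quantity changes $\ell$ by a constant factor. So sums and matrix multiples of $p$-thin matrices are $p$-thin. The entrywise product of a $p$-thin and a $p'$-thin matrix is $(p+p')$-thin.

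The gaps between the $\xi_l$ are at least a constant times $n^{-2}$. By (3.1) and Lemma 4.4, the cut blocks of $B$ and $H$ are 2-thin.

Fix a cut $k$. We may assume $2\le k\le n-2$. Take $\xi=(\xi_k+\xi_{k+1})/2$ and $\mu$ from Lemma 4.3, and partition $B$ at $k$. Let $G=\operatorname{diag}(g_1,\dots,g_k)$ with $g_i=\xi_i-\xi>0$. Conjugating (4.3) by $S$ and taking the leading block gives
$$G(B_{11}-\mu I)+(B_{11}-\mu I)G=A_+-A_-,$$
where $A_\pm$ are the positive and negative parts and $\operatorname{rank}A_-\le2$. With $\mathcal C=[(g_i+g_j)^{-1}]$, this becomes
$$B_{11}-\mu I=A_+\circ\mathcal C-A_-\circ\mathcal C.$$
The first term is positive semidefinite by the Schur product theorem. The second is 2-thin by Lemma 4.4.

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $T$ that are at least $\mu+\delta$, and let $\lambda_{m'+1},\dots,\lambda_n$ be those at most $\mu-\delta$. Then $m\le m'\le m+2$. Put
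$$V=U(1{:}k,\,m'{+}1{:}n),\qquad V'=U(k{+}1{:}n,\,m'{+}1{:}n),\qquad\Lambda'=\operatorname{diag}(\lambda_{m'+1},\dots,\lambda_n).$$
The eigenvector equation $B_{11}V+B_{12}V'=V\Lambda'$ yields
$$(A_+\circ\mathcal C)V+V(\mu I-\Lambda')=(A_-\circ\mathcal C)V-B_{12}V'.$$
The right side is 2-thin. After an orthogonal diagonalization of $A_+\circ\mathcal C$, with eigenvalues $y_i\ge0$, this equation is solved by entrywise multiplication with $[(y_i+\mu-\lambda_j)^{-1}]$. That matrix is 2-thin by Lemma 4.4. Hence $V$ is 4-thin.

The same argument, with $\xi-\xi_i$ for $i>k$ and with $\mu I-B_{22}$, shows that $U(k{+}1{:}n,\,1{:}m)$ is 4-thin.

Let both blocks be within $\eta$ of rank $\varrho=O(\ell^4)$. The first $k$ rows of $U$ are orthonormal and form a matrix within $1/2$ of rank $m'+\varrho$. Therefore $k\le m'+\varrho$. The first $m$ columns similarly give $m\le k+\varrho$. So each cut block at $k$ consists of a submatrix of one of our two blocks and at most $\varrho+2$ further columns. This proves the claim for $U$.

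Finally, the identity
$$(AA')_{12}=A_{11}A'_{12}+A_{12}A'_{22} \tag{4.4}$$
and its analogue for the lower block show that $HU$ has 4-thin cut blocks. The claim for $\hat J$ follows from (3.2). □

In the next two lemmas we assume (2.1), (2.2), $T(\mathbf c^*)\in\mathcal M$ and
$$\|T(\mathbf c^k-\mathbf c^*)\|\le\gamma/(64\kappa). \tag{4.5}$$
Along the segment from $T(\mathbf c^*)$ to $T=T(\mathbf c^k)$, all gaps are at least $\gamma/2$. Thus $T\in\mathcal M$ by Lemma 4.1. Also $\|T\|\le1$, and its eigenvalues satisfy $|\lambda_i-\lambda_i^*|\le\gamma/64$.

**LEMMA 4.6.** *Suppose Steps 1–3 of Algorithm 2 are performed without approximation. Then column $j$ of the final $P$ has norm at least $2^{-\nu}\gamma/(25n^2)$. After normalization it is within $150n^22^{-\nu}/\gamma$ of a unimodular multiple of $S\mathbf q_j$.*

PROOF. We first bound $\omega=|\mathbf q^T\mathbf g|$ from below for a real unit eigenvector $\mathbf q$ with eigenvalue $\lambda$. Let $R$ be the reversal matrix and $\mathbf v=(TX-XT)\mathbf e_1$, so $\|\mathbf v\|\le2$. The commutator is skew-symmetric, commutes with $R$, and is supported on its border. Hence
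$$TX-XT=\mathbf v\mathbf e_1^T+R\mathbf v\mathbf e_n^T-\mathbf e_1\mathbf v^T-\mathbf e_n(R\mathbf v)^T.$$
Since $R\mathbf q=\pm\mathbf q$ and $\omega^2=q_1^2+(\mathbf v^T\mathbf q)^2$, we get $\|(T-\lambda I)X\mathbf q\|\le6\omega$. With $a=\mathbf q^TX\mathbf q$, the vector $\mathbf d=X\mathbf q-a\mathbf q$ therefore satisfies $\|\mathbf d\|\le12\omega/\gamma$.

Now $q_{j+1}=2aq_j-q_{j-1}+2d_j$ with $q_0=0$. For $|a|\le1$, the $j$th Taylor coefficient of $(1-2az+z^2)^{-1}$ has modulus at most $j+1$. Thus $|q_j|\le n(\omega+24\sqrt n\,\omega/\gamma)$, and $\|\mathbf q\|=1$ forces
$$\omega\ge\gamma/(25n^2). \tag{4.6}$$

Put $\zeta_{ij}=w(\lambda_i)/w(\lambda_j^*)$ and $\phi_m(\zeta)=2^{-m}\sum_{0\le p<2^m}\zeta^p$. We have $W_m=w(B)^{2^m}$. So after $s$ full sweeps and $m$ further updates,
$$P=UZ,\qquad Z_{ij}=(\mathbf q_i^T\mathbf g)\,\phi_K(\zeta_{ij})^s\phi_m(\zeta_{ij}). \tag{4.7}$$
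Also
$$1-\zeta_{ij}=\frac{2\mathrm i(\lambda_j^*-\lambda_i)}{(1+\mathrm i\lambda_j^*)(1-\mathrm i\lambda_i)}. \tag{4.8}$$
For $i\ne j$ this gives $|1-\zeta_{ij}|\ge\gamma/2$, so $|\phi_K(\zeta_{ij})|\le4/(2^K\gamma)\le1/4$. For $i=j$ it gives $|1-\zeta_{jj}|\le\gamma/32$, so $|1-\phi_K(\zeta_{jj})|\le2^{K-1}\gamma/32\le1/2$.

After $\nu$ sweeps, the component of column $j$ along $S\mathbf q_j$ has modulus at least $2^{-\nu}\gamma/(25n^2)$ by (4.6). The remainder has norm at most $\|\mathbf g\|4^{-\nu}\le3\cdot4^{-\nu}$. Both claims follow. □

**LEMMA 4.7.** *For suitable absolute constants $C_1,C_2,C_3$, one iteration of Algorithm 2 costs $nL^{O(1)}$ operations and gives*
$$\|J(\mathbf c^k)\mathbf c^{k+1}-\boldsymbol\lambda^*\|_\infty\le\varepsilon/(4\kappa).$$

PROOF. In Step 1, factors of the commutators in (3.1) are obtained by a bounded number of trigonometric transforms. Lemma 4.4 then gives all off-diagonal blocks in factored form, with entrywise error $\eta/(2n)$ and rank $L^{O(1)}$. We obtain the diagonals by subtracting the approximate off-diagonal row sums from the exact row sums, which are again computed by transforms. The total error is at most $\eta$.

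Next we bound the numerical ranks of the *exact* matrices in Steps 2 and 3. In Theorem 4.5 we have $\ell=O(L^3)$. Since $W_m=U\operatorname{diag}(w(\lambda_i)^{2^m})U^T$, identity (4.4) shows that its cut blocks are within $\eta$ of rank $O(L^{12})$, uniformly in $m$.

For the matrix $Z$ in (4.7), write
$$\phi_K(\zeta)^s\phi_m(\zeta)=\frac{(1-\zeta^{2^K})^s(1-\zeta^{2^m})}{2^{sK+m}(1-\zeta)^{s+1}}.$$
Expand the numerator and use (4.8). Off the diagonal, $Z_{ij}$ becomes a sum of $2(s+1)$ terms of the form
$$a_ib_j(\lambda_i-\lambda_j^*)^{-s-1},\qquad|a_ib_j|\le3\cdot2^s.$$
On the block $i\le l<j$,
$$\lambda_i-\lambda_j^*=(\lambda_i-\lambda_{l+1}^*)+(\lambda_{l+1}^*-\lambda_j^*).$$
The first summand lies in $[\gamma/2,2]$ and the second is nonnegative. The lower block has the same form with signs reversed. Since $s\le\nu=O(L)$, Lemma 4.4 with $p=O(L^3)$ puts each cut block of $Z$ within $\eta/2$ of rank $O(L^5)$. As $\|Z\|\le3\sqrt n$, identity (4.4) puts the cut blocks of $P=UZ$ within $\eta$ of rank $O(L^{12})$. Given $C_1$ and $C_2$, we choose $C_3$ so that $r$ exceeds all these ranks.

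Now compare the computed matrices with the exact ones. The exact matrices have norm $O(\sqrt n)$, and $I-\mathrm iB$ has Hermitian part $I$. If all errors so far are at most $e$, where $\eta\le e\le1/2$, the next update has error $O(\sqrt n\,e)$ before truncation. Its cut blocks are then within $O(\sqrt n\,e)$ of rank $r$. By (3.3), the error after truncation is $n^{O(1)}e$. There are $O(\nu K)=O(L^2)$ updates, so the final error is at most
$$n^{O(\nu K)}\eta\le2^{O(L^3)-C_2L^3},$$
where the implied constant depends on $C_1$ but not on $C_2$ or $C_3$.

Fix a constant $C_0$. By Lemma 4.6 and (3.2), choosing first $C_1$ and then $C_2$ large enough gives
$$\|\tilde J-\hat J\|\le2^{-C_0L}.$$
The unimodular factors in Lemma 4.6 disappear in Step 4.

Since $\|\mathbf x\|\le\|T(\mathbf x)\|$, estimate (2.3) gives $\|\hat J^{-1}\|\le\kappa n^{O(1)}$. For large $C_0$, therefore, $\tilde J$ is invertible and $\mathbf y=\tilde J^{-1}\boldsymbol\lambda^*$ has norm at most $\kappa n^{O(1)}$. Step 5 returns $\mathbf c^{k+1}=\Gamma\mathbf y$, and
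$$\|J(\mathbf c^k)\mathbf c^{k+1}-\boldsymbol\lambda^*\|=\|(\hat J-\tilde J)\mathbf y\|\le\varepsilon/(4\kappa).$$

Steps 2 and 3 perform $O(L^2)$ operations on $\mathcal H$-matrices of rank $L^{O(1)}$. Steps 4 and 5 perform a bounded number of such operations and one cosine transform. This proves the cost bound. □

**THEOREM 4.8.** *Assume (2.1). Let $\mathbf c^*$ be a solution that satisfies (2.2) and for which $T(\mathbf c^*)$ is regular, or more generally lies in $\mathcal M$. Put $e_k=\|T(\mathbf c^k-\mathbf c^*)\|$. If $e_0\le\gamma/(64\kappa)$ and $0<\varepsilon\le\gamma/(64\kappa)$, then Algorithm 2 satisfies*
$$e_{k+1}\le\max\{10\kappa e_k^2/\gamma,\ \varepsilon\}.$$
*It reaches $e_k\le\varepsilon$ within $\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations, using*
$$O\Big(n\log^C\frac{n\kappa}{\gamma\varepsilon}\Big)$$
*operations in all, where $C$ is an absolute constant.*

PROOF. By Lemma 4.2, $T(\mathbf c^*)\in\mathcal M$. If (4.5) holds for $k$, Lemmas 4.7 and 2.1 give the recurrence, and hence (4.5) for $k+1$. By induction,
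$$e_k\le\max\Big\{\frac{\gamma}{10\kappa}\Big(\frac{10}{64}\Big)^{2^k},\ \varepsilon\Big\}.$$
This gives the number of iterations, and Lemma 4.7 gives the cost. □

## 5 Monotone Symbols and Smooth Spectra

Trench [13] connected monotone symbols with the interlacing of even and odd spectra. For such symbols we bound $1/\gamma$ and $\kappa$ by powers of $n$. The cost in Theorem 4.8 then becomes $n\log^{O(1)}(n/(\sigma\varepsilon))$, with $\sigma$ as below.

**LEMMA 5.1.** *Let $T=T(\mathbf c)$, with $\|T\|\le1/2$, have an even symbol $f$ such that $f(\theta)-\sigma\cos\theta$ is nonincreasing on $[0,\pi]$ for some $\sigma>0$. Then $T\in\mathcal M$, its gaps are at least $\sigma/(2n^4)$, and*
$$\|T(\mathbf x)\|\le(1+2n^{9/2}/\sigma)\|J(\mathbf c)\mathbf x\|_\infty\qquad\text{for all }\mathbf x.$$

PROOF. Integrals and $L^2$ norms refer to normalized measure on the circle. The coefficient bound for $(1-2az+z^2)^{-1}$ used in Lemma 4.6 gives
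$$\|(\cos\theta-a)u\|_{L^2}\ge n^{-2}\|u\|_{L^2},\qquad\deg u\le n-2,\quad|a|\le1. \tag{5.1}$$
Two nonincreasing functions of $|\theta|$ have nonnegative covariance. Hence $C_T(\mathbf u)\ge\sigma C_X(\mathbf u)\ge\sigma n^{-4}$ for unit $\mathbf u$, and $T\in\mathcal M$.

The span of $\mathbf q_i$ and $\mathbf q_{i+1}$ contains a unit vector $\mathbf u'$ with last entry zero. It satisfies $\|(T-\lambda_iI)\mathbf u'\|\le\lambda_i-\lambda_{i+1}$. Applying (4.1) to $T-\lambda_iI$ gives $C_T(\mathbf u)\le2(\lambda_i-\lambda_{i+1})$, which proves the gap bound.

Write $T(\mathbf x)=E+T\Omega-\Omega T$, where $E=Q\operatorname{diag}(J(\mathbf c)\mathbf x)Q^T$ and $\Omega$ is real and skew-symmetric. Identify a matrix with the polynomial in $z=e^{\mathrm i\theta}$ and $y=e^{\mathrm i\varphi}$ that has its entries as coefficients. Skew-symmetry gives $\Omega=(z-y)Y$, where $Y$ has degree at most $n-2$ in each variable.

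The matrix $V=(1-zy)Y$ has zero sum along every diagonal, so it is orthogonal to $T(\mathbf x)$ in the Frobenius inner product. Since $(z-y)(1-\bar z\bar y)=2(\cos\theta-\cos\varphi)$, estimate (5.1) gives
$$-\langle V,E\rangle=\langle V,T\Omega-\Omega T\rangle=2\iint(f(\theta)-f(\varphi))(\cos\theta-\cos\varphi)|Y|^2\ge2\sigma n^{-4}\|Y\|_F^2.$$
The left side is at most $2\sqrt n\,\|E\|\|Y\|_F$. Thus $\|Y\|_F\le n^{9/2}\|E\|/\sigma$. The bound $\|T(\mathbf x)\|\le\|E\|+2\|Y\|_F$ completes the proof. □

For smooth spectra we can now dispense with the initial guess. The eigenvalue formula (5.2) below is of the kind established by Bogoya, Böttcher, Grudsky and Maximenko [3]. We derive it because we need uniformity in the symbol.

**THEOREM 5.2.** *Let $g\in C^\infty[-1,1]$ satisfy $g'>0$ and $|g|\le1/4$, and let $\lambda_i^*=g(\cos\theta_i)$. For $n\ge n_0(g)$ there is a solution $\mathbf c^*$ with the following property. Given only $\boldsymbol\lambda^*$ and $\varepsilon\in(0,1)$, one can compute $\mathbf c$ with $\|T(\mathbf c-\mathbf c^*)\|\le\varepsilon$ in $n\log^{O(1)}(n/\varepsilon)$ operations.*

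PROOF. Put $\sigma=\frac12\min g'$. We work with families of functions $f$ on $[-1,1]$ that are bounded in every $C^k$ norm and satisfy $f'\ge\sigma$. All estimates are uniform on such a family, and $O(n^{-\infty})$ means $O(n^{-p})$ for every $p$. Let $T_f$ be the matrix of order $n$ with symbol $f(\cos\theta)$.

We first locate the eigenvalues of $T_f$. For $\xi=\cos s$, define
$$b(\theta)=\frac{f(\cos\theta)-f(\xi)}{\cos\theta-\xi},\qquad\log b(\theta)=\beta_0+2\sum_{k\ge1}\beta_k\cos k\theta,\qquad\alpha_f(s)=\sum_{k\ge1}\beta_k\sin ks.$$
The $\beta_k$ depend smoothly on $\xi$ and decay rapidly. So do the Taylor coefficients $h_k$ of $h(z)=\exp(-\sum_{k\ge1}\beta_kz^k)$. Put $\psi_j=0$ for $j<0$, and for $j\ge0$ put
$$\psi_j=\sum_{k=0}^jh_k\sin((j-k+1)s)=|h(e^{\mathrm is})|\sin\big((j+1)s+\alpha_f(s)\big)+O((j+1)^{-\infty}).$$
Convolving $\psi$ with the Fourier coefficients of $f(\cos\theta)-f(\xi)=b(\theta)(\cos\theta-\xi)$ gives the coefficients of $\frac12z^{-1}bh\sin s$. This function contains only negative powers of $z$. So $\psi$ satisfies the eigenvalue equation for $f(\xi)$ at every $j\ge0$.

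For large $n$, the equation $(n+1)s+2\alpha_f(s)=i\pi$ has a unique root $s_i\in(0,\pi)$ for each $1\le i\le n$. At $s=s_i$, the sinusoid above has parity $(-1)^{i-1}$ on $0\le j<n$. Take $\psi_j$ for $j<n/2$ and $(-1)^{i-1}\psi_{n-1-j}$ for the remaining $j$. By rapid decay of the Fourier coefficients, this vector has residual $O(n^{-\infty})$ for $T_f-f(\cos s_i)I$. Two consecutive middle entries show that its norm is at least a constant times $1/n$. The values $f(\cos s_i)$ are separated by a constant times $n^{-2}$, so
$$\lambda_i(T_f)=f(\cos s_i)+O(n^{-\infty}). \tag{5.2}$$

Next define $\Psi f$ by
$$(\Psi f)(\cos s)=g\Big(\cos\Big(s+\frac{2\alpha_f(s)}{n+1}\Big)\Big).$$
Then $(\Psi f)(\cos s_i)=\lambda_i^*$, and (5.2) gives
$$\|\boldsymbol\lambda(T_f)-\boldsymbol\lambda^*\|_\infty\le\|f-\Psi f\|_\infty+O(n^{-\infty}). \tag{5.3}$$
Divided differences, the logarithm, conjugation of Fourier series, and the passage from an even periodic function of $s$ to a function of $\cos s$ are all Lipschitz on our families, with a finite loss of derivatives. So for each $k$ there is a $k'$ such that
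$$\|\Psi f-g\|_{C^k}=O(n^{-1}),\qquad\|\Psi f-\Psi\tilde f\|_{C^k}=O(n^{-1})\|f-\tilde f\|_{C^{k'}}.$$
For large $n$, the functions $f_0=g$ and $f_{j+1}=\Psi f_j$, $0\le j\le16$, therefore form such a family. They satisfy $f_{j+1}-f_j=O(n^{-j-1})$ in every $C^k$. By (5.3), $T_{f_{16}}$ has spectral error $O(n^{-17})$.

To compute it, put $d=\lceil n^{1/4}\rceil$ and make three replacements.

- Replace $g$ by the polynomial given by the first $d$ discrete sine coefficients of $\lambda_i^*\sin\theta_i$.
- Replace each $f_j$ by its Chebyshev interpolant of degree $d$.
- Compute $\alpha_f$ from discrete Fourier series on $2d$ points, evaluating elementary functions to accuracy $2^{-\log^2n}$.

By smoothness, these change the iterates by $O(n^{-\infty})$ in every $C^k$. They cost $O(n\log n)+d^3\log^{O(1)}n$ operations. The last polynomial supplies $\mathbf c^0$ with $\|\boldsymbol\lambda(\mathbf c^0)-\boldsymbol\lambda^*\|_\infty=O(n^{-17})$.

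By Lemma 5.1, for large $n$ the matrix $T(\mathbf c^0)$ lies in $\mathcal M$, has gaps at least $n^{-5}$, and satisfies the analogue of (2.2) with constant $n^5/2$. Apply (2.3) with centre $\mathbf c^0$. In the norm $\|T(\cdot)\|$, the map
$$\mathbf c\mapsto\mathbf c-J(\mathbf c^0)^{-1}(\boldsymbol\lambda(\mathbf c)-\boldsymbol\lambda^*)$$
has Lipschitz constant at most $1/16$ on the ball of radius $n^{-10}/32$ about $\mathbf c^0$. It moves the centre by $O(n^{-12})$. Hence it has a fixed point $\mathbf c^*$, which solves the IEP and lies within $O(n^{-12})$ of $\mathbf c^0$.

By Lemma 4.1 and (2.3), $T(\mathbf c^*)\in\mathcal M$ and (2.2) holds with $\kappa=n^5$. For large $n$, Theorem 4.8 now applies with $\gamma=n^{-5}$ and accuracy $\min\{\varepsilon,n^{-10}/64\}$. □

We have not shown that an initial guess can be found in nearly linear time for an arbitrary spectrum. Nor does our analysis cover solutions outside $\mathcal M$, which is where the random test matrices of [4] typically lie.
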